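# Four Anchors Suffice for Bounded-Error Localization of Well-Spaced 3-D Networks from Mixed Local Measurements with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how measurement errors accumulate in a large network without a common coordinate frame. The nodes are well spaced in an unknown region that is bi-Lipschitz to a cube of large side $L$, and each node senses all nodes within a sufficiently large fixed radius. A node may measure local relative positions, distances, local relative bearings, angles, or ratios of distances, and these types may be mixed arbitrarily. Every measurement is read a sufficiently large absolute number of times. The errors are independent, have mean zero, are bounded by a small $\sigma$, and have unknown distributions. First, the bias of noisy displacement constraints is removed exactly. Then, a rigidity theory of averaged nodes is used to prove that four well-spread anchors locate each node with root-mean-square error $O(\sigma)$, uniformly in $L$. Finally, lower bounds are given. For bearings, angles, and ratios of distances, the optimal worst-case error with three anchors has order $\sigma\sqrt L$, up to reflection. In the plane it is at least of order $\sigma L$ with any fixed number of anchors. The estimator is centralized, and no bound on its running time is claimed.

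## I. Introduction

Network localization recovers the positions of many nodes from a few anchors and from measurements between neighbors. In a large network most nodes are many hops from every anchor. Two questions then arise: whether exact measurements *determine* the positions, and whether the effect of noise *stays bounded* as the network grows.

The first question has been studied for many sensors. Fang, Li, and Xie [1] showed that five types of local measurements all yield linear displacement constraints, and obtained a common localizability condition and protocol in 3-D. Mixed types are treated in [2], and angle-based localizability is developed further in [3], [4]. The error in [1] is expressed through a perturbation of an information matrix. Its evaluation from the noise statistics is left open there.

For the second question, Barooah and Hespanha [5] proved that the optimal linear estimator has bounded variance in 3-D networks and logarithmic variance in planar ones. Their measurements are relative positions in a *common* frame, so the problem is linear. Related results for nonlinear measurements are listed in Table I. To our knowledge, no error bound independent of the network size was known for bearings in unknown frames, angles, ratios of distances, or arbitrary mixtures of sensors.

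**Table I. Comparison with existing error analyses.**

| Reference | Measurements | Result |
|---|---|---|
| [5] | Relative position, common frame | Bounded variance in 3-D |
| [6] | Inter-node ranging | Scaling laws for Fisher-information bounds |
| [7], [8] | Distance | Perturbation bounds that depend on the network |
| [9] | Distance | Convergence as the number of readings grows |
| [10] | Relative orientation, unbiased up to a known factor | Long-range recovery of orientations on 3-D grids |
| This paper | Any mixture of the five types, small bounded noise | Bounded position error in well-spaced 3-D networks |

There are two obstacles. A constraint computed from noisy readings generally has a bias of order $\sigma^2$, and biases add along a path instead of averaging out. Also, bearings, angles, and ratios carry no unit of length and barely detect a Möbius deformation of the network.

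The contributions, all under Assumptions 1 and 2 below, are as follows.

1. Exactly unbiased displacement constraints are constructed from a bounded number of readings, at the price of discarding a small random set of them.
2. For small $\sigma$, large $L$, and a large absolute number of readings, four well-spread anchors give error $O(\sigma)$ for any mixture of sensors. Three give $O(\sigma\sqrt L)$ up to reflection (Theorem 3).
3. The first order is optimal, and the second is optimal for sensors without a unit of length. For such sensors the planar error is at least of order $\sigma L$. Protocols that reduce local relative positions to displacement constraints alone cannot beat $\sigma\sqrt L$ in 3-D (Theorem 4).

The proof borrows several ideas. The rejection step adapts Lahiri's unbiased ratio estimator [11]. Averaging matrix products over unpredictable paths is due to Abbe *et al.* [10], building on [12], and our paths resemble those of [13]. Bias reduction by Taylor expansion with independent samples is standard in functional estimation [14].

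Section II gives the model and the unbiased constraints. Section III develops the rigidity theory, and Section IV the estimation protocol. Section V proves the localizability results, and Section VI concludes.

## II. Preliminaries

### A. Notations

The Euclidean or spectral norm is $\|\cdot\|$, and $[V]=V/\|V\|$. Distances $|x-y|$ in $\mathbb Z^3$ use the maximum norm. Coordinate vectors are $\mathbf e_i$. For a random quantity, $\|Y\|_{(m)}=(\mathbb E\|Y\|^m)^{1/m}$.

Positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the model parameters $K,R,a,\kappa$ and on fixed quantities such as moment orders. They never depend on $L$, $\sigma$, the network, or the scale considered. Throughout, $\sigma$ is small and $L$ is large. An estimate whose formula is undefined is given an arbitrary default value.

### B. Sensor Measurements

Node $i$ has position $p_i\in\mathbb R^3$ and unknown orientation $Q_i\in SO(3)$. Put $d_{ij}=\|p_j-p_i\|$ and $g_{ij}=(p_j-p_i)/d_{ij}$. Each node $i$ measures one of the following for all its neighbors $j,k$:

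- local relative position $Q_i^T(p_j-p_i)$;
- distance $d_{ij}$;
- local relative bearing $Q_i^Tg_{ij}$;
- angle $g_{ij}^Tg_{ik}$;
- ratio-of-distance $d_{ij}/d_{ik}$.

The last three types are called *scale-free*.

Fix seven points in the open unit ball, no four coplanar. Fix an absolute constant $\rho_0\ge1$ with the following property. After the points are dilated by $\rho_0$ and each is moved by at most $1$, they lie in the open ball of radius $\rho_0$, and any four span volume at least $1$. Let $K\ge2$, $0<a\le1/4$, $R_0=8K^2\rho_0$, and $R\ge2R_0$.

**Assumption 1.** The nodes lie in $\Omega=\psi([0,L]^3)$, where $\psi$ is an unknown $K$-bi-Lipschitz map. They are at least $a$ apart, and every point of $\Omega$ is within distance $1$ of a node. The graph is undirected. Nodes within distance $R_0$ are neighbors, and neighbors are within distance $R$.

**Assumption 2.** Every measurement is read once in each of $T$ rounds. The additive errors of all readings are independent, have mean zero, and have norm at most $\sigma$. Their distributions are unknown and need not be equal.

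Four anchors are *well spread* if they span volume at least $\kappa L^3$. Three are well spread if they span area at least $\kappa L^2$. An estimator may be randomized. It knows the graph, the sensor types, the readings, the anchor positions, and $L,K,R,a,\kappa,\sigma$.

*Remark 1.* The degrees are bounded independently of $L$, and the configuration need not be generic.

### C. Displacement Constraint

From a fixed countable dense family, choose the first network that has the given graph and sensor types, satisfies Assumption 1, and fits the first round within $2\sigma$. Call it the *pilot* $q$, and let $\psi_q$ be its map. Its measurements differ from the true ones by at most $3\sigma$, although its positions may be wrong by order $L$. We condition on the first round from now on.

Following images of segments shows that graph distance is comparable to Euclidean distance under Assumption 1. Hence $\|p_i-p_j\|\asymp\|q_i-q_j\|$.

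Divide $[0,L]^3$ into $n^3$ equal cells, where $n$ is a power of two and $2K\rho_0\le L/n<4K\rho_0$. Index them by *sites* $x\in\Lambda=\{0,\dots,n-1\}^3$. Sites are *adjacent* if $|x-y|=1$.

The $\psi_q$-image of each open cell contains an open ball of radius $\rho_0$, and hence seven nodes placed as in Section II-B. Put bearing and angle sensors in one class and all other sensors in a second class. Four of the seven nodes have the same class; call them $x_0,\dots,x_3$. The nodes chosen at two adjacent sites are mutual neighbors. Each node $v$ lies in the image of a cell $x(v)$, and it equals or neighbors each node chosen there. With $p_x=p_{x_0}$,

$$\|p_x-p_y\|\asymp|x-y|,\qquad \text{every point of }\Omega\text{ is within }O(1)\text{ of some }p_x. \tag{1}$$

Let $E_x$ have columns $p_{x_i}-p_x$, $i=1,2,3$. Define

$$d_x=d_{x_0x_1},\qquad r_x=\frac{|\det E_x|}{d_x^2},\qquad b_x(\xi)=E_x^{-1}(\xi-p_x).$$

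The equation $p_j-p_x=E_xb_x(p_j)$ is a displacement constraint in the sense of [1]. We add one quadratic coordinate and set

$$f_x(\xi)=r_x\big(1,\ b_x(\xi),\ \|\xi-p_x\|^2/r_x^2\big)\in\mathbb R^5 .$$

For any sites $x,y$, with $e=p_y-p_x$, we have $f_x=M_{xy}f_y$, where

$$M_{xy}=\frac{r_x}{r_y}\begin{bmatrix}1&0&0\\ E_x^{-1}e&E_x^{-1}E_y&0\\ \|e\|^2/r_x^2&2e^TE_y/r_x^2&r_y^2/r_x^2\end{bmatrix},\qquad M_{xy}M_{yz}=M_{xz}. \tag{2}$$

**Lemma 1.** We have $\|E_x^{\pm1}\|\le C$ and $r_x\asymp1$. For adjacent sites, $M_{xy}=P(\mathbf m)/P_0(\mathbf m)$, where $\mathbf m$ consists of exact measurements made by $x_0,\dots,x_3$. Here $P$ is a block lower triangular matrix polynomial and $P_0$ is a scalar polynomial, both determined by the pilot. Their degrees and numbers of variables are at most an absolute constant $\Delta$, their coefficients are $O(1)$, and $P_0(\mathbf m)=1+O(\sigma)$.

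Moreover, $M_{xy}$ for adjacent sites, and $f_x(p_v)/r_x$ for $x=x(v)$, change by $O(\sigma)$ when $p$ is replaced by $q$.

*Proof.* We first express $\Gamma=E_x^TE_x/d_x^2$ and $b_x(p_j)$ rationally, for a common neighbor $j$ of the four nodes.

Position, distance, and ratio sensors provide $d_{ij}^2/d_{ik}^2$. This gives every squared distance from one of the four nodes, divided by $d_x^2$. Polarization and inversion of $\Gamma$ give the claim.

Bearing and angle sensors provide cosines. In a triangle $ijk$ with cosines $c_i,c_j,c_k$, the law of sines gives

$$d_{ij}/d_{ik}=(c_i+c_jc_k)/(1-c_j^2). \tag{3}$$

Applied to the faces of the tetrahedron, this gives its edge ratios and $\Gamma$. The cosines at a vertex $i$ then give $d_xg_{ij}$ in the basis $E_x$. The pilot tetrahedron has volume at least $1$, so two of its vertices $i,k$ satisfy $1-(g_{ij}^Tg_{kj})^2\ge c$ in the pilot. All three cosines of $ijk$ are now rational expressions. Thus (3) gives $d_{ij}/d_x$, and hence $b_x(p_j)$.

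All denominators are bounded away from zero at the pilot, and therefore also at $p$. In particular $\det\Gamma\ge c$, which proves the first assertion. Next,

$$r_x^2/d_x^2=\det\Gamma,\qquad r_y/r_x=\pm\det(E_x^{-1}E_y)\,d_x^2/d_y^2 .$$

The sign is the same for $p$ and $q$, because the determinant is bounded away from zero and changes by $O(\sigma)$. So $M_{xy}$ and $f_x(p_v)/r_x$ are rational in $\Gamma$ and the vectors $b_x(p_j)$. Clear denominators and normalize $P_0$ to equal $1$ at the pilot. Only an absolute number of arithmetic operations was used, and the remaining assertions follow. ∎

### D. Unbiased Displacement Constraint

**Lemma 2.** From $\Delta$ fresh rounds at site $x$ one can perform a *trial* that is rejected with probability $O(\sigma)$ and otherwise outputs a block lower triangular matrix $\hat M_{xy}$ with

$$\|\hat M_{xy}-M_{xy}\|\le C\sigma,\qquad \mathbb E[\hat M_{xy}\mid\text{accepted}]=M_{xy}.$$

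*Proof.* In each monomial of $P$ and $P_0$, take the $j$th factor from the $j$th fresh round. The resulting $\hat P,\hat P_0$ are unbiased and are within $O(\sigma)$ of their means. Choose $C$ so that $|\hat P_0-1|\le C\sigma$ always. Accept with probability $\hat P_0/(1+C\sigma)$, and output $\hat P/\hat P_0$. The conditional mean is

$$\frac{\mathbb E[\hat P_0\cdot\hat P/\hat P_0]}{\mathbb E\hat P_0}=M_{xy}.\qquad∎$$

Perform $T_1$ trials for every ordered pair of adjacent sites, on disjoint readings and with independent coins. This needs $T=1+26\Delta T_1$ rounds. A site is *bad* if one of its trials is rejected, and *good* otherwise. Sites are bad independently, each with probability at most $\delta=C\sigma$.

Let $\mathcal F$ record which trials were accepted. Given $\mathcal F$, the outputs at good sites are independent and exactly unbiased.

A *cluster* is a connected component of bad sites. A site is *usable* if its distance from every cluster $\mathcal C$ exceeds $|\mathcal C|$. For $s$ a power of two, an *$s$-block* is a cube of the dyadic partition of $\Lambda$ with side $s$.

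**Lemma 3.** For every $m$ and all $s\ge s_0(m)$, the probability that fewer than half the sites of a given $s$-block are usable is at most $C(\sigma/s)^m$.

The proof is given in Appendix A.

## III. Rigidity Theory of Averaged Nodes

### A. Blocks and Frames

We use the classical linear model of Möbius geometry. On $\mathbb R\times\mathbb R^3\times\mathbb R$, let $J$ be the matrix of the form

$$\langle(t,\xi,w),(t',\xi',w')\rangle=tw'+t'w-2\xi^T\xi'.$$

Put $\nu(\xi)=(1,\xi,\|\xi\|^2)$ and $D_s=\operatorname{diag}(1,s^{-1}I_3,s^{-2})$. Then

$$\langle\nu(\xi),\nu(\xi')\rangle=\|\xi-\xi'\|^2,\qquad D_s\nu(\xi)=\nu(\xi/s),\qquad D_sJD_s=s^{-2}J.$$

**Definition 1 (Averaged Node).** For $s$-blocks $B,B'$ and an origin $o$, set

$$W_B=s^{-3}\sum_{x\in B\text{ usable}}r_x^{-1}\,\nu\Big(\frac{p_x-o}{s}\Big),\qquad\theta(B,B')=\langle W_B,W_{B'}\rangle .$$

Moving $o$ by a distance $\rho s$ applies a $J$-isometry of determinant one and norm $O(1+\rho^2)$. Thus $\theta$ does not depend on $o$. The vector of an $Ns$-block is the average of $D_NW_B$ over its $s$-blocks.

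**Lemma 4.** There are constants $H_0,c_0$ with the following property. Let $s\le n/H_0$, and suppose that every $s$-block within distance $H_0s$ of $B$ is at least half usable. Then five of these blocks have a matrix $\Phi=(W_{B_1},\dots,W_{B_5})$ with $|\det\Phi^TJ\Phi|\ge2c_0$.

*Proof.* Let $\beta$ be a large constant. If $n/s$ is large enough, $\Omega$ contains a ball of radius $\beta s$ within distance $O(\beta s)$ of the positions of $B$. Take its center as $o$. By (1), for each $e\in\{0,\pm\mathbf e_1,\mathbf e_2,\mathbf e_3\}$ there is a block whose positions are within $O(s)$ of $o+\beta se$. Its vector is

$$t_e\big(1,\ \beta e+O(1),\ \beta^2\|e\|^2+O(\beta)\big),\qquad t_e\asymp1 .$$

Hence $|\det\Phi|=\beta^5(2+O(1/\beta))\prod_e t_e$. Fix $\beta$, and then $H_0$. ∎

Let $s_*\asymp L$ be the largest power of two not exceeding $n/H_0$. A block satisfying the hypothesis of Lemma 4 is *regular*. A *frame* of $B$ is a choice of five $s$-blocks within distance $H_0s$ whose matrix $\Phi_B$ satisfies $|\det\Phi_B^TJ\Phi_B|\ge c_0$. When $o$ is within $O(s)$ of the positions of $B$, we have $\|\Phi_B^{\pm1}\|\le C$. If $B$ is regular and the nearby values of $\theta$ are known within a small constant, maximizing the absolute estimated determinant selects a frame.

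### B. Properties of Averaged Rigidity

Let $B^+_1,B^+_2$ be blocks of side $S=Ns\le s_*$ within distance $HS$, where $H$ is fixed and $N$ is large. Put $\Theta=\theta(B_1^+,B_2^+)$. Take $o$ at a position of $B_1^+$, and measure positions in units of $s$. For each $s$-block $B$, let $\xi_B$ be the position of one of its sites.

The positions of both large blocks lie in the $\psi$-image of a subcube of $[0,L]^3$ with side $\asymp S$. Call this image $\Omega'$, in the new units. By (1), there is a box $\mathcal B$ of $s$-blocks, of side $O(S)$ and containing both large blocks, such that each point of $\Omega'$ is within $O(1)$ of some $\xi_B$ with $B\in\mathcal B$.

Suppose that every $B\in\mathcal B$ has a frame. The *local data* $X$ list the entries of

$$G_{BB'}=\Phi_B^TJ\Phi_{B'}\quad(B'\in\mathcal B\text{ equal or adjacent to }B),\qquad h_B=\Phi_B^TJW_B .$$

There are $O(N^3)$ entries, each a value of $\theta$. We regard $X$ and $\Theta$ as functions of freely varying matrices $\Phi_B$ and vectors $W_B$. The matrices $G_{BB}$ are always kept symmetric.

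We need the conformal Korn inequality of Reshetnyak [15]; see also [16, (1.3) and (3.2)]. Let $l(u)$ be the trace-free symmetric part of $\nabla u$. In $\mathbb R^3$, the solutions of $l(k)=0$ form a ten-dimensional space $\mathcal K$ of polynomial fields of degree at most two. For a cube $\mathcal Q$ of side $\rho$ and $u\in H^1(\mathcal Q;\mathbb R^3)$, some $k\in\mathcal K$ satisfies

$$\rho^{-1}\|u-k\|_{L^2(\mathcal Q)}+\|\nabla(u-k)\|_{L^2(\mathcal Q)}\le C\|l(u)\|_{L^2(\mathcal Q)}. \tag{4}$$

**Lemma 5.** Every infinitesimal motion $(\dot\Phi_B,\dot W_B)_{B\in\mathcal B}$ satisfies
$$|\dot\Theta|\le CN^{-3/2}\log N\,\|\dot X\|.$$

*Proof.* Let $\epsilon_B$ be the norm of the entries of $\dot X$ attached to blocks within a large constant multiple of $s$ from $B$. Then $\sum\epsilon_B^2\le C\|\dot X\|^2$.

*Local motions.* Write $\dot\Phi_B\Phi_B^{-1}=A_B+\Sigma_B$, with $JA_B$ antisymmetric and $J\Sigma_B$ symmetric. Then

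$$\dot G_{BB'}=\Phi_B^TJ(\Sigma_B+\Sigma_{B'}+A_{B'}-A_B)\Phi_{B'},\qquad \dot h_B=\Phi_B^TJ(\Sigma_BW_B+\dot W_B-A_BW_B).$$

In coordinates centered at $\xi_B$, these identities successively give

$$\|\Sigma_B\|\le C\epsilon_B,\qquad\|A_{B'}-A_B\|\le C\epsilon_B,\qquad\|\dot W_B-A_BW_B\|\le C\epsilon_B. \tag{5}$$

*Vector fields.* If $JA$ is antisymmetric, then $\langle A\nu(\xi),\nu(\xi)\rangle=0$. So there are unique $k(\xi),\lambda(\xi)$ with

$$A\nu(\xi)=(0,\ k(\xi),\ 2\xi^Tk(\xi))+\lambda(\xi)\nu(\xi). \tag{6}$$

Antisymmetry also gives

$$2(k(\xi)-k(\xi'))^T(\xi-\xi')+(\lambda(\xi)+\lambda(\xi'))\|\xi-\xi'\|^2=0.$$

Letting $\xi'\to\xi$ shows that the symmetric part of $\nabla k$ is $-\lambda I$. Thus $A\mapsto k$ is injective with values in $\mathcal K$. Both spaces have dimension ten, so it is bijective.

Let $k_B$ correspond to $A_B$. Take a partition of unity $(\phi_B)$ on $\Omega'$, with bounded gradients and with $\phi_B$ supported within $O(1)$ of $\xi_B$. Put $u=\sum\phi_Bk_B$. By (5), $u-k_B$ and its gradient are $O(\epsilon_B)$ near $\xi_B$. Hence $\|l(u)\|_{L^2(\Omega')}\le C\|\dot X\|$.

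*Chaining.* Let $B\subset B_1^+\cup B_2^+$ and $1\le\rho\le N$. In the parameter cube, move from the preimage of $\xi_B$ a fraction $\rho/N$ of the way to the center. The image point is within $O(\rho)$ of $\xi_B$ and is the center of a cube $\mathcal Q_{B,\rho}\subset\Omega'$ of side $c\rho$. Let $\rho$ run from $1$ to $N$ through a geometric progression of $O(\log N)$ terms, with ratio so close to one that consecutive cubes share a cube of comparable side.

Apply (4) on each cube. The last cube does not depend on $B$; call its field $k$. By equivalence of norms on quadratic polynomials, the difference $k'$ of two consecutive fields satisfies

$$\rho^{-1}\|k'\|+\|\nabla k'\|\le C\rho^{-3/2}\|l(u)\|_{L^2(\Omega'\cap\operatorname{ball}(\xi_B,C\rho))}$$

pointwise near $\xi_B$. The squares of the right side sum over $B$ to at most $C\|\dot X\|^2$, since each point lies in $O(\rho^3)$ of these balls. Near $\xi_B$, the first field differs from $k_B$ by $O(\epsilon_B)$, and so does its gradient.

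Let $m_B$ be the maximum of $N^{-1}\|k_B-k\|+\|\nabla(k_B-k)\|$ over the positions of $B$. Summing along the chains gives

$$\Big(\sum m_B^2\Big)^{1/2}\le C\log N\,\|\dot X\|.$$

*Averaging.* Subtract the global motion $A$ that corresponds to $k$. This changes neither $\dot X$ nor $\dot\Theta$. Since $\|\xi_B\|=O(N)$, (5) and (6) now give $\|D_N\dot W_B\|\le C(m_B+\epsilon_B)$. Also $\|D_NW_B\|\le C$. Therefore $|\dot\Theta|\le CN^{-3}\sum(m_B+\epsilon_B)$, summed over the two large blocks. The Cauchy–Schwarz inequality finishes the proof. ∎

We next turn this into an exact formula. Choose a shortest-path spanning tree of $\mathcal B$ with root $B_0$. For any data vector $X'$ near $X$, form the following from its entries:

- $G_0=G_{B_0B_0}$;
- $U_B$, the product of the matrices $G_{B'B'}^{-1}G_{B'B''}$ along the tree path from $B_0$ to $B$;
- $u_B=U_BG_{BB}^{-1}h_B$, with average $\bar u_i$ over $B\subset B_i^+$.

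Define

$$\Pi(X')=(U_B^TG_0U_{B'},\ U_B^TG_0u_B),\qquad F_w(X')=N^{-2}\bar u_1^TG_0\bar u_2+w^T(X'-\Pi(X')),$$

where $\Pi(X')$ is indexed like $X$.

**Theorem 1 (Stable Reconstruction Formula).** In the setting of this subsection, the following hold.

1. $F_w(X)=\Theta$ for every $w$.
2. If $\|w\|\le1$ and $\|X'-X\|_\infty\le N^{-3}/2$, then for $j\ge1$ the multilinear form $F_w^{(j)}(X')$ has norm at most $C_jN^{9j}$ with respect to $\|\cdot\|_\infty$.
3. Some $w_*$ satisfies $\nabla F_{w_*}(X)=w_*$ and $\|w_*\|\le CN^{-3/2}\log N$.

*Proof.* At the true data, $U_B=\Phi_{B_0}^{-1}\Phi_B$ and $u_B=\Phi_{B_0}^{-1}W_B$. Hence $\Pi(X)=X$, and 1) follows.

A tree path has length $O(N)$, and each true partial product $\Phi_B^{-1}\Phi_{B'}$ has norm $O(N^2)$. A complex perturbation of size $N^{-3}$ changes each factor by $O(N^{-3})$. Expanding the product gives

$$\|U_B\|\le CN^2(1+CN^{-1})^{CN}=O(N^2).$$

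So $F_w$ is holomorphic and $O(N^6)$ on the polydisc of radius $N^{-3}$. Cauchy's estimates give 2).

For real $X'$ near $X$, write $G_0=\Phi^TJ\Phi$, with $\Phi$ smooth in $X'$ and equal to $\Phi_{B_0}$ at $X$. The family $(\Phi U_B,\Phi u_B)$ has local data $\Pi(X')$, and its value of $\Theta$ is $F_0(X')$. By Lemma 5,

$$|F_0'(X)\zeta|\le CN^{-3/2}\log N\,\|\Pi'(X)\zeta\|\quad\text{for all }\zeta.$$

Hence $F_0'(X)=w_*^T\Pi'(X)$ for some $w_*$ of the stated norm. This gives 3). ∎

## IV. Estimation Protocol

### A. Estimation of Averaged Nodes

For $s$-blocks $B,B'$, put

$$\mathsf M(B,B')=s^{-6}\sum_{x\in B,\ z\in B'\ \text{usable}}D_sM_{xz}D_s^{-1}.$$

By (2),

$$\mathsf M_{51}=\theta(B,B'),\qquad \mathsf M_{11}=\Big(s^{-3}\sum_{x\in B\text{ usable}}r_x\Big)\,\mathbf e_1^TW_{B'}. \tag{7}$$

**Lemma 6.** Fix $H$ and $m$. For $s$-blocks within distance $Hs$, there is an estimate $\hat{\mathsf M}$, using $\mathcal F$ and one trial per directed edge within distance $O(s)$, such that

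$$\mathbb E[\hat{\mathsf M}\mid\mathcal F]=\mathsf M,\qquad\|\hat{\mathsf M}-\mathsf M\|_{(2)}\le C\sigma s^{-1/2},\qquad\|\hat{\mathsf M}-\mathsf M\|_{(m)}\le C\sigma s^{-1/8}.$$

The proof is given in Appendix B. A relative error $s^{-\alpha}$ at scale $s$ moves positions by $s^{1-\alpha}$. We therefore need an exponent larger than one.

**Definition 2 (Attainable Exponent).** An exponent $\alpha$ is *attainable* if for every $m\ge2$ there is a number $T_1(\alpha,m)$, depending on nothing else, with the following property. Fix $H$, a total number $T_1\ge T_1(\alpha,m)$ of trials, and any $T_1(\alpha,m)$ of the trial indices. For small $\sigma$, any two blocks of side $s\le s_*$ within distance $Hs$ admit an estimate $Z$ of $\theta$ with

$$\|Z-\theta\|_{(m)}\le C\sigma s^{-\alpha},\qquad\|\mathbb E[Z\mid\mathcal F]-\theta\|_{(m)}\le C\sigma s^{-m}. \tag{8}$$

It uses only $\mathcal F$ and the outputs with these indices within distance $O(s)$.

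**Theorem 2 (Accuracy of Averaged Nodes).** The exponent $5/4$ is attainable.

*Proof.* Lemma 6 gives the exponent $1/8$. We show that if $\alpha\in[1/8,7/5]$ is attainable, then so is

$$\alpha'=\alpha+(7/5-\alpha)/321.$$

Finitely many repetitions then prove the theorem.

We may assume $m\ge60$. Consider two blocks of side $S$. For bounded $S$, Lemma 6 suffices. Otherwise let $N$ be the largest power of two with $N^{321}\le S$, and put $s=S/N$. Then $s^{1/16}\ge N^{20}$. We choose an integer $k$ and then an order $M$, both large in terms of $m$ only.

*The estimate.* Apply the hypothesis with order $M$ to $k+1$ disjoint sets of trial indices. This gives $k+1$ copies, independent given $\mathcal F$, of estimates of all the $O(N^3)$ values of $\theta$ that can occur in the local data. Use copy $0$ to select the frames. Let $X_0,\dots,X_k$ be the resulting estimates of $X$. Choose $w$ with $\|w\|\le1$ to minimize $\|\nabla F_w(X_0)\|$, and set

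$$\tilde Z=\sum_{j=0}^k\frac1{j!}F_w^{(j)}(X_0)[X_1-X_0,\dots,X_j-X_0].$$

We have $0\le\Theta\le C$. Let $Z$ be the projection of $\tilde Z$ onto $[-1,C+1]$.

Let $\epsilon$ be the largest error in all the copies. Then $\|\epsilon\|_{(M)}\le CN\sigma s^{-\alpha}$, so

$$\|N^9\epsilon\|_{(M)}\le CN^{10}\sigma s^{-\alpha}\le C\sigma s^{-1/16}. \tag{9}$$

Let $\mathcal A_0$ be the event that all blocks of $\mathcal B$ are regular and all errors in copy $0$ are at most $s^{-1/16}$. On $\mathcal A_0$ the selected frames are valid and Theorem 1 applies at $X_0$. We first prove (8) for the error $\mathbf 1_{\mathcal A_0}(\tilde Z-\Theta)$.

*Bias.* Condition on $\mathcal F$ and copy $0$. Each term of $\tilde Z$ is multilinear in the remaining independent copies. If their means were exactly $X$, the mean of $\tilde Z$ would be the Taylor polynomial of $F_w$ at $X_0$, evaluated at $X$. This differs from $\Theta$ by $O((N^9\epsilon)^{k+1})$. By (9), its $(m)$-norm is $O(\sigma S^{-m})$ for large $k$. By (8), the actual means add at most $CN^{9k+1}\sigma s^{-M}$ in this norm. This is also $O(\sigma S^{-m})$ for large $M$.

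*Fluctuation.* On $\mathcal A_0$, with $b=\nabla F_w(X_0)$,

$$\tilde Z-\Theta=b^T(X_1-X)+O\Big(\sum_{j=2}^k(N^9\epsilon)^j\Big).$$

By (9), the remainder has $(m)$-norm $O(\sigma s^{-\alpha}N^{-3/2})$. By the choice of $w$ and Theorem 1,

$$\|b\|\le\|\nabla F_{w_*}(X_0)\|\le\|w_*\|+CN^{18}s^{-1/16}\le CN^{-3/2}\log N .$$

The conditional mean of $b^T(X_1-X)$ is negligible by (8). By locality, the entries of $X_1$ split into boundedly many classes, each consisting of conditionally independent variables. For independent centered variables $\eta_i$, the Marcinkiewicz–Zygmund inequality gives

$$\mathbb E\Big|\sum b_i\eta_i\Big|^m\le C_m\|b\|^m\max_i\mathbb E|\eta_i|^m.$$

Apply this conditionally in each class, and bound the maximum by the sum over all $O(N^3)$ possible entries. The resulting $(m)$-norm is at most

$$CN^{-3/2+3/m}\log N\cdot\sigma s^{-\alpha}\le C\sigma s^{-\alpha}N^{-7/5}\le C\sigma S^{-\alpha'}.$$

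*Exceptional events.* Let $\mathcal A=\mathcal A_0\cap\{\epsilon\le s^{-1/16}\}$. On $\mathcal A$ we have $|\tilde Z-\Theta|\le1$, so $Z=\tilde Z$. Lemma 3 and Markov's inequality give $\mathbb P(\mathcal A^c)\le CN^3(\sigma s^{-1/16})^M$. Both $Z-\Theta$ and $\mathbf 1_{\mathcal A_0}(\tilde Z-\Theta)$ have bounded $(2m)$-norm. Their difference therefore has $(m)$-norm at most $C\,\mathbb P(\mathcal A^c)^{1/(2m)}$, which is $O(\sigma S^{-m})$ for large $M$.

Thus (8) holds with $T_1(\alpha',m)=(k+1)T_1(\alpha,M)$. ∎

### B. Estimation of Individual Nodes

Fix $T_1=T_1(5/4,32)$. The number $T$ of rounds is now an absolute constant.

Select one frame $\Phi_*$ at scale $s_*$, to be shared by all nodes. When it is invertible, define

$$c_v=\big[\Phi_*^{-1}\nu((p_v-o)/s_*)\big].$$

This vector does not depend on $o$.

**Lemma 7.** There is an event $\mathcal A_*$ with $\mathbb P(\mathcal A_*^c)\le C\sigma^2L^{-4}$ on which all $s_*$-blocks are regular and $\Phi_*$ is a frame. For every node $v$ there is an estimate $\hat c_v$ with

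$$\|\mathbf 1_{\mathcal A_*}(\hat c_v-c_v)\|_{(2)}\le C\sigma/L .$$

*Proof.* Let $s$ range over the powers of two from a large constant $s_0$ to $s_*$, and let $B_s$ be the $s$-block containing $x(v)$. For $s<s_*$, select a frame $\Phi_s$ of $B_s$ from the estimates of Theorem 2. Put $\Phi_{s_*}=\Phi_*$.

Let $\epsilon_s$ be the largest error in $\theta$ among $s$-blocks within distance $Hs$ of $B_s$. The constant $H$ is large enough to include all blocks used below, and all blocks when $s=s_*$. Then $\|\epsilon_s\|_{(32)}\le C\sigma s^{-5/4}$.

Call $s$ *sound* if all these blocks are regular and $\epsilon_s\le cs^{-9/8}$, for a small constant $c$. A scale is unsound with probability at most $C\sigma^2s^{-4}$. Let $\mathcal A_*$ be the event that $s_*$ is sound. For the analysis, take $o=p_v$.

*Passing to the next scale.* The entries of $\Phi_{2s}^TJD_2\Phi_s$ are fixed linear combinations of values of $\theta$ at scale $s$. Hence we can estimate

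$$\Phi_{2s}^{-1}D_2\Phi_s=(\Phi_{2s}^TJ\Phi_{2s})^{-1}\Phi_{2s}^TJD_2\Phi_s .$$

The error is $O(\epsilon_s+\epsilon_{2s})$ when both scales are sound. Apply these estimated matrices successively to a coefficient vector. At scale $s$ it represents a positive multiple of some $(1,y_s)$, with $y_s\in\mathbb R^4$. As long as $y_s$ is bounded,

$$\|y_{2s}\|\le\tfrac12\|y_s\|+C(\epsilon_s+\epsilon_{2s}).$$

For small $c$ this preserves boundedness and positivity. If all scales from $s$ upward are sound, the normalized final coefficient vector therefore differs from $c_v$ by at most

$$\frac CL\Big(s\|y_s\|+\sum_{s'\ge s}s'\epsilon_{s'}\Big). \tag{10}$$

*Starting vectors.* Starting at scale $s$ from the estimated coefficients of $W_{B_s}$ gives a candidate $\hat c^{(s)}$. By (10), its error is at most $C_1s/L$ when all scales from $s$ upward are sound.

A last candidate $\hat c^{(0)}$ starts at $s_0$ from the node itself. With $x=x(v)$, each product $\langle W_B,\nu(0)/r_x\rangle$ is a known combination of fifth entries of $M_{zx}f_x(p_v)/r_x$, where $|z-x|=O(1)$. By Lemma 1, the pilot supplies these products within $O(\sigma)$. Multiplying them by the inverse of the estimated Gram matrix gives $\|y_{s_0}\|\le C(\sigma+\epsilon_{s_0})$. If all scales are sound, the error of $\hat c^{(0)}$ is at most $C(\sigma+\sum s\epsilon_s)/L$. This is at most $C_1s_0/L$ after enlarging $C_1$.

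*Selection.* Go through $\hat c^{(s_*)},\hat c^{(s_*/2)},\dots,\hat c^{(s_0)},\hat c^{(0)}$. Move from $\hat c^{(s)}$ to the next candidate if they differ by at most $2C_1s/L$, and stop otherwise. Output the last candidate reached.

Let $\tau$ be the largest unsound scale, or $0$ if there is none. If $\tau=0$, the output is $\hat c^{(0)}$. If $0<\tau<s_*$, the procedure reaches $\hat c^{(2\tau)}$, and all later moves total $O(\tau/L)$. Thus on $\mathcal A_*$,

$$\|\hat c_v-c_v\|\le\frac CL\Big(\sigma+\sum_ss\epsilon_s+\tau\Big).$$

Finally, $\sum_ss\|\epsilon_s\|_{(2)}\le C\sigma$ and $\mathbb E\tau^2\le C\sigma^2\sum_ss^{-2}\le C\sigma^2$. ∎

## V. Network Localizability Under Noisy Measurements

### A. 3-D Network Localization

**Theorem 3 (Bounded-Error Localizability).** There is an absolute constant $T$ such that for all $K,R,a$ as in Section II-B and $\kappa>0$ there are $\sigma_0,L_0,C>0$ with the following property. Let Assumptions 1 and 2 hold with $\sigma\le\sigma_0$ and $L\ge L_0$, and let the five sensor types be assigned arbitrarily.

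1. With four well-spread anchors, there is an estimator such that
$$\mathbb E\|\hat p_v-p_v\|^2\le C\sigma^2\quad\text{for every node }v.$$
2. With three well-spread anchors, there is an estimator such that
$$\mathbb E\|\hat p_v-\iota(p_v)\|^2\le C\sigma^2L\quad\text{for every node }v.$$
Here the random map $\iota$ is the same for all nodes, and is either the identity or the reflection in the anchor plane.

*Proof.* Put the origin at the first anchor, and let $\xi_v=p_v/L$, so that $\|\xi_v\|\le2K$. Our estimates of $\xi_v$ will lie in the same ball. Events of probability $O(\sigma^2L^{-2})$ can therefore be ignored, and we work on $\mathcal A_*$.

Let $\Phi=D_{L/s_*}\Phi_*$. Then $\|\Phi^{\pm1}\|\le C_2$ and $c_v=[\Phi^{-1}\nu(\xi_v)]$. Theorem 2 gives an estimate $\hat G$ of $\Phi^TJ\Phi$ with root-mean-square error $O(\sigma/L)$. Lemma 6 and (7) give an estimate $\hat\varphi$ of $[\Phi^T\mathbf e_1]$. Its error has $(2)$-norm $O(\sigma L^{-1/2})$ and $(16)$-norm $O(\sigma L^{-1/8})$. In particular, it exceeds a fixed small $c_2$ with probability $O(\sigma^2L^{-2})$.

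*Four anchors.* Consider the matrices with $\|\Phi'^{\pm1}\|\le C_2$ and $\|[\Phi'^T\mathbf e_1]-\hat\varphi\|\le c_2$. Among them, minimize

$$\|\Phi'^TJ\Phi'-\hat G\|+\sum_{i\text{ anchor}}\big\|[\Phi'^{-1}\nu(\xi_i)]-\hat c_i\big\|. \tag{11}$$

Outside the ignored events, $\Phi$ is feasible. Its cost $\eta$ satisfies $\|\eta\|_{(2)}\le C\sigma/L$. For the minimizer, $\Psi=\Phi'\Phi^{-1}$ satisfies

$$\Psi^TJ\Psi=J+O(\eta),\qquad\Psi\nu(\xi_i)=t_i\nu(\xi_i)+O(\eta),\qquad\Psi^T\mathbf e_1=t\mathbf e_1+O(c_2), \tag{12}$$

with positive $t,t_i\asymp1$. Taking products of anchor vectors gives $t_it_j=1+O(\eta)$ for $i\ne j$. Hence $t_i=1+O(\eta)$.

Let the sphere through the anchors have center $\xi_0$ and radius $\rho$, and put $\omega=(1,\xi_0,\|\xi_0\|^2-\rho^2)$. Then $\langle\omega,\nu(\xi_i)\rangle=0$ and $\langle\omega,\omega\rangle=-2\rho^2$. Since the anchors are well spread, $\rho\asymp1$, and $\omega,\nu(\xi_1),\dots,\nu(\xi_4)$ form a uniformly well-conditioned basis. So (12) gives $\Psi\omega=\pm\omega+O(\eta)$.

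Thus $\Psi$ is within $O(\eta)$ of the identity or of the reflection $V\mapsto V+\rho^{-2}\langle\omega,V\rangle\omega$. The $(1,5)$ entry of this reflection is $\rho^{-2}\ge c$. This contradicts the last relation in (12) when $c_2$ and $\eta$ are small. Therefore $\Psi=I+O(\eta)$, which is also trivially true when $\eta$ is not small.

Choose $\hat\xi_v$ in the ball of radius $2K$ to minimize $\|[\Phi'^{-1}\nu(\xi)]-\hat c_v\|$. The map $\xi\mapsto[\Phi'^{-1}\nu(\xi)]$ is uniformly bi-Lipschitz on this ball, so

$$\|\hat\xi_v-\xi_v\|\le C(\eta+\|\hat c_v-c_v\|). \tag{13}$$

Lemma 7 gives 1), with $\hat p_v=L\hat\xi_v$.

*Three anchors.* Add $\|[\Phi'^T\mathbf e_1]-\hat\varphi\|$ to the cost (11), instead of constraining it. Now $\|\eta\|_{(2)}\le C\sigma L^{-1/2}$, and (12) holds with $O(\eta)$ in place of $O(c_2)$. Again $t_i=1+O(\eta)$.

Since $J\mathbf e_5=\mathbf e_1$, the vector $\Psi\mathbf e_5$ is within $O(\eta)$ of a multiple of $\mathbf e_5$. The multiple is $1+O(\eta)$, because $\langle\mathbf e_5,\nu(\xi_1)\rangle=1$. The vectors $\mathbf e_5,\nu(\xi_1),\nu(\xi_2),\nu(\xi_3)$ span the orthogonal complement of $(0,\mathbf n,0)$, where $\mathbf n$ is a unit normal of the anchor plane. As before, $\Psi$ is within $O(\eta)$ of the identity or of the reflection in this vector. That reflection acts on $\nu(\xi)$ by reflecting $\xi$ in the anchor plane. Hence (13) holds with $\iota(\xi_v)$ in place of $\xi_v$, which gives 2). ∎

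### B. Lower Bounds and 2-D Network Localization

For an integer $L$, the *test network* has nodes at $\frac12\mathbb Z^d\cap[0,L]^d$, orientations $Q_i=I$, and edges between nodes within distance $3R_0/2$. Assumptions 1 and 2 have evident planar versions.

**Theorem 4 (Limits of Localizability).** Let $T\ge1$ and $\sigma\le1$, and let $L$ be a large integer. In each case below, every estimator has at least the stated root-mean-square error at some node, for some network satisfying Assumptions 1 and 2 with the graph and anchor positions of the test network. The constants do not depend on $T$.

1. For $d=3$, any sensors, and at least one free node: $c\sigma/\sqrt T$.
2. For $d=3$, scale-free sensors, and three non-collinear anchors: $c\sigma\sqrt{L/T}$, even up to reflection in the anchor plane.
3. For $d=2$, scale-free sensors, and a fixed number of anchors: $c\sigma L/\sqrt T$.
4. For $d=3$, local relative positions, all boundary nodes as anchors, and estimators that use only the linear dependencies among each node's readings: $c\sigma\sqrt{L/T}$.

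*Proof.* We use Le Cam's two-point method [17, Ch. 2]. Compare the test network $p$ with $g(p)$, where $g$ fixes the anchors and $\|\nabla g-I\|\le1/10$. Both satisfy Assumption 1 with the same graph.

Let the error coordinates be independent, each distributed as $\sigma/2$ times a variable with density $\cos^2(\pi t/2)$ on $[-1,1]$. A shift by $h$ has squared Hellinger distance $O(h^2/\sigma^2)$, and this quantity is subadditive over independent readings. So if the changes $h$ of the exact measurements satisfy

$$T\sum\|h\|^2\le c\sigma^2, \tag{14}$$

the two data distributions have total variation distance at most $1/2$. One of the two networks then has error at least $c\|g(p_v)-p_v\|$ at $v$.

For 1), move one free node by $c\sigma/\sqrt T$.

In the other cases we use maps with $\|\nabla g-I\|=O(\epsilon)$ and $\|\nabla^2g\|=O(\epsilon/L)$ that move some node by at least $c\epsilon L$. For neighbors,

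$$g(p_j)-g(p_i)=\nabla g(p_i)\big(p_j-p_i+O(\epsilon/L)\big).$$

If the factor $\nabla g(p_i)$ is invisible to the estimator, then (14) holds for $\epsilon=c\sigma T^{-1/2}L^{1-d/2}$. This gives the stated bounds. It remains to choose $g$.

For 2), since $\dim\mathcal K=10>9$, some field $k\in\mathcal K$ of unit norm vanishes at the three rescaled anchors. Let $g$ be its flow for time $\epsilon$, dilated by $L$. Then $\nabla g(p_i)$ is a positive multiple of a rotation. Taking that rotation as the new $Q_i$ makes it invisible to scale-free sensors. Since $k$ is a polynomial of degree at most two and of unit norm, some node at distance at least $cL$ from the anchor plane moves by at least $c\epsilon L$. Allowing reflection does not reduce this separation.

For 3), identify the plane with $\mathbb C$, and take

$$g(\xi)=\xi+\epsilon L\prod_{i\text{ anchor}}\frac{\xi-p_i}{L}.$$

This map is holomorphic, so the same change of frames applies. A node at distance at least $cL$ from all anchors moves by at least $c\epsilon L$.

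For 4), take $g(\xi)=\xi+\epsilon L\phi(\xi/L)$, where $\phi$ is a smooth field supported inside the unit cube and nonzero at its center. In the second network, multiply the errors at node $i$ by $\nabla g(p_i)$. They still satisfy Assumption 2. Applying $\nabla g(p_i)^{-1}$ to all readings of node $i$ preserves their linear dependencies. It turns them into readings of the test network shifted by $O(\epsilon/L)$. ∎

*Remark 2.* Part 4) applies to the protocol of [1] when its displacement constraints are computed from local relative positions. The metric information in the last row of (2) is therefore needed among the free nodes, and not only among the anchors.

## VI. Conclusion

This paper showed that small, bounded, zero-mean noise need not accumulate in a well-spaced 3-D network with a sufficiently large sensing radius, even without a common frame or a unit of length. Four well-spread anchors give the optimal error order $\sigma$ for every mixture of the five sensor types. For scale-free sensors, removing one anchor raises the optimal order to $\sigma\sqrt L$, and in the plane no fixed number of anchors prevents linear growth.

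The number of rounds and the noise threshold given by the proof are not practical. The proof does not cover unbounded errors, because Lemma 2 needs an acceptance probability in $[0,1]$. An efficient distributed protocol with the same accuracy is left for future work.

## Appendix

### A. Proof of Lemma 3

A cluster of size $k$ makes at most $(3k)^3$ sites unusable. There are at most $s^3C^k$ connected sets of size $k$ within distance $k$ of the block. Hence a cluster of size greater than $\sqrt s$ affects the block with probability at most $Cs^3(C\delta)^{\sqrt s}$.

Let $Y=\sum|\mathcal C|^3/s$, summed over the clusters of size at most $\sqrt s$ that affect the block. If they make half of it unusable, then $Y\ge s^2/54$. Put $e^\lambda=\delta^{-1/2}$. Expand $e^{\lambda Y}=\prod_{\mathcal C}\big(1+(e^{\lambda|\mathcal C|^3/s}-1)\big)$, and use the independence of disjoint sets of sites. Since $k^3/s\le k$,

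$$\mathbb Ee^{\lambda Y}\le\exp\Big(\sum_{k\le\sqrt s}s^3C^k\delta^k\,\frac{\lambda k^3}{s}\,\delta^{-k/2}\Big)\le\exp(C\lambda s^2\sqrt\delta).$$

Markov's inequality gives $\mathbb P(Y\ge s^2/54)\le\delta^{s^2/200}$ for small $\delta$. Both probabilities are $O((\sigma/s)^m)$ when $s\ge s_0(m)$. ∎

### B. Proof of Lemma 6

*Step 1: Random paths.* Choose $x\in B$, $z\in B'$, and a hub $z_0\in B+\beta s\mathbf e_1\subset\mathbb Z^3$ uniformly and independently. Here $\beta$ is a large integer constant. Let $\tau$ be the difference of the first coordinates of $z_0$ and $x$. The *leg* from $x$ to $z_0$ is

$$\gamma(t)=\big\lfloor(1-t/\tau)x+(t/\tau)z_0+(0,\phi(t))\big\rfloor,\qquad t=0,\dots,\tau,$$

where

$$\phi(t)=\frac1{50}\sum_{k\ge0}\sum_j2^{3k/4}\chi_{kj}\max(0,\,1-|2^{-k}t-j|).$$

The $\chi_{kj}$ are independent and uniform on $[-1,1]^2$. Only terms supported in $[0,\tau]$ are included. The slope of $\phi$ is below $1/2$, so consecutive points are adjacent when $\beta$ is large.

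The first coordinate increases by one at each step. In the other two coordinates, one of the uniform endpoints has weight at least $1/2$. Hence, for every site $y$,

$$\mathbb P(y\text{ lies on the leg})\le Cs^{-2}. \tag{15}$$

Let $\mathcal H_t$ record the endpoints and the variables $\chi_{kj}$ whose terms start before time $t$. Let $t'>t$ and $w=\min(t'-t,\tau-t')\ge2$. Some unrecorded variable has a coefficient of order $w^{3/4}$ in $\phi(t')$. So each value of $\gamma(t')$ has conditional probability $O(w^{-3/2})$. It follows that

$$\mathbb P(y\text{ is visited at a time}\ge t\mid\mathcal H_t)\le C(1+|y-\gamma(t)|)^{-3/2}+C(1+|y-z_0|)^{-3/2}. \tag{16}$$

Suppose that $V\ge0$ has sum $O(\rho)$ on every ball of radius $\rho\ge1$, and put $I=\sum_tV(\gamma(t))$. By (15), $\mathbb EI\le C/s$. Summing (16) over dyadic shells gives $\mathbb E[\sum_{t'\ge t}V(\gamma(t'))\mid\mathcal H_t]\le C$. Ordering the times and conditioning successively, as in Khas'minskii's lemma, gives $\mathbb EI^j\le j!\,C^j/s$. Thus $\mathbb Ee^{\lambda I}\le1+C/s$ for a small constant $\lambda>0$.

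Join the leg from $x$ to the reverse of a leg from $z$ to $z_0$. Fold the result into the bounding box $U$ of $B\cup B'$ by reflections in its faces. From now on $\gamma$ denotes this walk from $x$ to $z$.

On the region that the legs can visit, folding consists of boundedly many isometries. Therefore (15) persists. For a fixed second walk $\gamma'$, the pullback of $V(y)=\sum_{y'\in\gamma'}e^{-|y-y'|}$ to that region has the growth required above. Apply the Cauchy–Schwarz inequality to the two legs. For independent walks and some constant $\lambda_0>0$, this gives

$$\mathbb Ee^{\lambda_0I(\gamma,\gamma')}\le1+C/s,\qquad I(\gamma,\gamma')=\sum_{y\in\gamma,\ y'\in\gamma'}e^{-|y-y'|}. \tag{17}$$

*Step 2: Avoiding bad sites.* Suppose that $x$ and $z$ are usable, and let $\mathcal C$ be a cluster. Its bounding box has all sides shorter than $n$ and contains neither $x$ nor $z$. The complement of such a box is connected, so $x$ and $z$ lie in one component $\mathcal D$ of $\Lambda\setminus\mathcal C$.

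The set $\partial$ of sites of $\mathcal D$ adjacent to $\mathcal C$ is connected. We recall Timár's argument [18]. Suppose that $\partial$ splits into two nonempty, nonadjacent parts, and mark the edges from $\mathcal C$ to the first part. Every triangle has an even number of marked edges. Triangles generate the cycle space of $\Lambda$, so every cycle does too. But a cycle that joins the two parts through $\mathcal D$ and returns through $\mathcal C$ has exactly one, a contradiction.

All sites of $\partial$ are good. Follow $\gamma$, and whenever it is about to enter a cluster, go along $\partial$ to the site after its last visit to that cluster. Then erase loops. The result is a simple path $\gamma^*$ of good sites from $x$ to $z$. Since $x$ is usable, clusters that meet $U$ have size $O(s)$. So $\gamma^*$ stays within distance $O(s)$ of $B$. If an endpoint is unusable, put $\gamma^*=\emptyset$.

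Link bad sites at distance at most two, and call the resulting components *groups*. A common site of $\gamma^*$ and $\gamma'^*$ either lies in $\gamma\cap\gamma'$, or is adjacent to a group within distance one of both walks. Hence

$$|\gamma^*\cap\gamma'^*|\le I(\gamma,\gamma')+26\sum|\mathcal G|,$$

summed over those groups. A group within distance one of $y$ and $y'$ has size $k\ge\max(1,|y-y'|/2)$. For given $y$ and $k$ there are at most $C^k$ possibilities. Summing over families of disjoint sets gives

$$\mathbb E\big[e^{\sum|\mathcal G|}\mid\gamma,\gamma'\big]\le\exp\Big(\sum_{y\in\gamma,\,y'\in\gamma'}\ \sum_{k\ge\max(1,|y-y'|/2)}(C\delta)^k\Big)\le e^{C\delta I(\gamma,\gamma')}.$$

Together with (17), this gives a constant $\lambda_1>0$ such that, for small $\sigma$,

$$\mathbb Ee^{\lambda_1|\gamma^*\cap\gamma'^*|}\le1+C/s. \tag{18}$$

*Step 3: The estimate.* Let $Y(\gamma)$ be the product of the matrices $D_s\hat M_{yy'}D_s^{-1}$ along $\gamma^*$, or zero if an endpoint is unusable. Let $\hat{\mathsf M}$ be its average over the law of $\gamma$. A simple path uses each trial at most once. Lemma 2 and (2) therefore give $\mathbb E[\hat{\mathsf M}\mid\mathcal F]=\mathsf M$.

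By (2), $\|D_sM_{yy'}D_s^{-1}\|\le C$ whenever $|y-y'|=O(s)$. The errors are block lower triangular, so their conjugates by $D_s$ have norm $O(\sigma)$. Expand $Y(\gamma)$ in these errors. The exact factors between consecutive errors telescope, so a term with $j$ errors has norm at most $C(C\sigma)^j$.

We may take $m$ even. Take $m$ independent walks, and let $\ell_i$ count the directed edges of $\gamma_i^*$ that belong to another $\gamma_j^*$. In a product of entries of the $m$ centered expansions, a term has conditional mean zero if some error occurs exactly once. Therefore

$$\mathbb E\|\hat{\mathsf M}-\mathsf M\|^m\le C\,\mathbb E\prod_{i=1}^m\big((1+C\sigma)^{\ell_i}-1\big)\le C\sigma^m\,\mathbb E\prod_{i=1}^m(e^{\mu\ell_i}-1). \tag{19}$$

Here $\mu=\lambda_1/(2m^2)$, and the last step uses convexity and small $\sigma$.

For $m=2$, use $(e^{\mu\ell}-1)^2\le e^{2\mu\ell}-1$ and (18). This gives the bound $C\sigma^2/s$.

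For general $m$, Hölder's inequality and (18) give $\mathbb Ee^{2\mu\sum\ell_i}\le C$. So (19) is at most $C\sigma^m\,\mathbb P(\text{all }\ell_i\ge1)^{1/2}$.

Except with probability $O(s^{-m})$, all clusters that meet $U$ have size at most $s^{1/8}$. If also all $\ell_i\ge1$, each original walk passes within $O(s^{1/8})$ of another. The graph of these close pairs has no isolated vertex, so it contains a forest with at least $m/2$ edges. By (15), a walk passes that close to a fixed walk with probability at most $Cs\cdot s^{3/8}\cdot s^{-2}\le Cs^{-1/2}$. Integrating out leaves one at a time, and summing over the possible forests, gives

$$\mathbb P(\text{all }\ell_i\ge1)\le Cs^{-m/4}.$$

Hence (19) is at most $C\sigma^ms^{-m/8}$. ∎
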